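\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\GMP}{\textsc{Graph-Mp}}

\title{Technical Report: A Short Convergence Proof for\\
Graph-Structured Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-structured Matching Pursuit (\GMP), due to Chen and Zhou, minimizes a
nonlinear cost function under a \textbf{graph-structured sparsity} constraint
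using approximate head and tail projections. We give a short, self-contained
proof of its convergence theorem. The proof applies the restricted convexity
hypothesis at two points, and otherwise uses only Pythagoras' theorem and the
triangle inequality. It recovers the original constants over the whole original
range of parameters. It also gives a sharper bound: projections with any
constant approximation factors yield geometric convergence, without boosting,
once the restricted convexity parameter $\delta$ is small enough. The argument
closes a gap in the original proof, and makes explicit a tacit assumption on
unions of supports without which the theorem is false.
\end{abstract}

\section{Introduction}

In many estimation problems the coordinates of the unknown vector are the nodes
of a network, and the nonzero coordinates form a few connected pieces. Such
prior knowledge leads to the problem
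\begin{equation}\label{eq:problem}
\min_{\y\in\mathbb{R}^n} f(\y)\quad s.t.\quad \supp(\y)\in\M,
\end{equation}
with $f$ differentiable and $\M$ a family of admissible supports. For graph
models, exact projection onto $\M$ is NP-hard, but fast ``head'' and ``tail''
approximations exist~\cite{HISgraph}. Chen and Zhou~\cite{CZ} built \GMP\ from
them, extending \textsc{Cosamp}~\cite{NT} and its nonlinear~\cite{BRB} and
graph-structured~\cite{HISgraph} versions. Their main
result~\cite[Theorem~6.3]{CZ} bounds the error of each iterate by a multiple of
the previous error plus a multiple of the restricted gradient at the target.

Earlier analyses handle an approximate head projection in two ways. Those based
on \textbf{captured mass} bound from below the part of the residual on the
selected support. They then pass to the complement, distinguish cases according
to the noise level, linearize a square root with a free parameter, and optimize
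that parameter. This is the route of Hegde, Indyk and
Schmidt~\cite[Lemma~10]{HIS}, whose work is closely related to that of Giryes
and Needell~\cite{GN}. It is followed in~\cite{CZ}, and lemmas of the same form
underlie~\cite{HISunion,ZCY}. Analyses based on \textbf{missed mass} bound the
complement directly, as Kyrillidis and Cevher do for their least-squares
algorithm \textsc{Clash}~\cite[Lemma~2]{KC}. That algorithm selects outside the
current support, which \GMP\ does not. It also has no multiplicative tail
guarantee, so its bound for inexact projections retains a term proportional to
the norm of the target.

We take the second route, with two observations.
1) \textbf{Only part of the target matters for pruning.} The minimizer of $f$
on a set $\Omega$ is very close to the restriction $\x_\Omega$ of the target
$\x$, so the tail step should be measured against $\x_\Omega$. This comparison
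is known from the analyses of subspace pursuit~\cite{DM,SXL} and
\textsc{Clash}~\cite[Lemma~4]{KC}. Applied to a tail approximation, it saves
enough that a crude estimate of the head step suffices.
2) \textbf{The iterates are small off the true support.} This follows from the
same estimate, and it lets us test the head approximation against the true
support alone. Our contributions are the following.
\begin{itemize}
\item \textbf{A short proof.} Two lemmas of a few lines each give the
convergence theorem, for the algorithm, oracles and constants of~\cite{CZ}. No
earlier lemma is invoked.
\item \textbf{Convergence without boosting.} In our rate, the tail factor $c_T$
appears only multiplied by $\delta$. This removes the requirement
$c_H^2>1-(1+c_T)^{-2}$ of~\cite{CZ}, which the oracles used there do not meet.
\item \textbf{Two repairs.} The original proof applies a gradient bound on a
set that need not contain the residual; ours avoids this step
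(Remark~\ref{rem:compare}). It also treats $\M(8k,g)$ as containing unions of
three supports. We state this assumption and show that it cannot be omitted
(Remarks~\ref{rem:cover} and~\ref{rem:counter}).
\end{itemize}

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the
analysis, and Section 5 concludes.

\section{Graph-Structured Sparsity Model}

Let $\mathbb{G}=([n],\mathbb{E})$ be a graph. The model $\M(k,g)$ consists of
the sets of at most $k$ nodes that induce at most $g$ connected components. All
norms are Euclidean. The vector $\y_S$ agrees with $\y$ on $S$ and is zero
elsewhere, and $\nabla_Sf(\y)=(\nabla f(\y))_S$. We are given two oracles, with
factors $c_T\ge1$ and $0<c_H\le1$.
\begin{itemize}
\item \textbf{Tail approximation.} The set $B=\mathrm{T}(\y)\in\M(5k,g)$
satisfies
\begin{equation}\label{eq:tail}
\|\y-\y_B\|\le c_T\|\y-\y_\Phi\|\quad\text{for all }\Phi\in\M(k,g).
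\end{equation}
\item \textbf{Head approximation.} The set $\Gamma=\mathrm{H}(\y)\in\M(2k,g)$
satisfies
\begin{equation}\label{eq:head}
\|\y_\Gamma\|\ge c_H\|\y_\Phi\|\quad\text{for all }\Phi\in\M(k,g).
\end{equation}
\end{itemize}
Chen and Zhou take their oracles from~\cite{HISgraph}, with $c_T=\sqrt7$,
$c_H=\sqrt{1/14}$ and running time $O(|\mathbb{E}|\log^3n)$.

\section{Problem Statement and Algorithm}

Algorithm~\ref{alg} is the method of~\cite{CZ} for Problem~\eqref{eq:problem}
with $\M=\M(k,g)$. The task is to bound the distance from its iterates to an
arbitrary target $\x$ with $\supp(\x)\in\M(k,g)$. The only property of the
minimization in Line~\ref{line:min} that we use is that $\vb$ is supported in
$\Omega$ and $\nabla_\Omega f(\vb)=\mathbf{0}$.

\begin{algorithm}[ht]
\caption{\GMP\ (Chen and Zhou)}\label{alg}
\begin{algorithmic}[1]
\State $\x^0=\mathbf{0}$
\For{$i=0,1,2,\dots$}
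\State $\Gamma=\mathrm{H}(\nabla f(\x^i))$
\State $\Omega=\Gamma\cup\supp(\x^i)$
\State $\vb=\arg\min\{f(\y):\supp(\y)\subseteq\Omega\}$\label{line:min}
\State $B=\mathrm{T}(\vb)$
\State $\x^{i+1}=\vb_B$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of \GMP\ under the WRSC Condition}

\begin{definition}[Weak Restricted Strong Convexity~\cite{CZ}]
Let $\xi>0$, $0<\delta<1$, and let $\UU$ be a family of subsets of $[n]$. A
differentiable function $f$ is $(\xi,\delta,\UU)$-WRSC if
\[
\|\y-\z-\xi\nabla_Sf(\y)+\xi\nabla_Sf(\z)\|\le\delta\|\y-\z\|
\]
whenever $S\in\UU$ and both $\y$ and $\z$ are supported in $S$.
\end{definition}

We call $\UU$ \emph{covering} if, in every iteration, $\Omega\cup\supp(\x)$ is
contained in a member of $\UU$.

\begin{remark}\label{rem:cover}
The set $\Omega\cup\supp(\x)$ lies in a union of three sets, one from each of
$\M(2k,g)$, $\M(5k,g)$ and $\M(k,g)$. Hence the family of these unions is always
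covering, and so is $\M(8k,3g)$. In~\cite{CZ} the family is written $\M(8k,g)$
and is used as a covering family without comment. We allow every covering
family, including $\M(8k,g)$ whenever that use is valid.
\end{remark}

In the lemmas and theorems below, $\Phi=\supp(\x)\in\M(k,g)$, the family $\UU$
is covering, and $f$ is $(\xi,\delta,\UU)$-WRSC. Let
$I=\arg\max_{S\in\UU}\|\nabla_Sf(\x)\|$, and put
\[
\vr^i=\x^i-\x,\qquad
\varepsilon=\xi\|\nabla_If(\x)\|,\qquad
E_i=\frac{\delta\|\vr^i\|+\varepsilon}{1-\delta},\qquad
s=\sqrt{1-c_H^2}.
\]
The symbols $\Gamma,\Omega,\vb$ refer to iteration $i$, and $S\in\UU$ is a set
containing $\Omega\cup\Phi$. By WRSC and the triangle inequality,
\begin{equation}\label{eq:basic}
\|\y-\x-\xi\nabla_Sf(\y)\|\le\delta\|\y-\x\|+\varepsilon
\qquad\text{if }\supp(\y)\subseteq\Omega.
\end{equation}
We apply this once at $\vb$ and once at $\x^i$.

\begin{lemma}\label{lem:fit}
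For every $i\ge0$, we have $\|\vb-\x_\Omega\|\le E_i$ and
$\|\vr^i_{\Phi^c}\|\le E_i$.
\end{lemma}

\begin{proof}
Take $\y=\vb$ in~\eqref{eq:basic}. On the left keep only the coordinates in
$\Omega$, where the gradient vanishes. This gives
$\|\vb-\x_\Omega\|\le\delta\|\vb-\x_\Omega\|+\delta\|\x_{\Omega^c}\|+\varepsilon$.
Since $\x_\Omega$ is zero off $\Phi$,
\begin{equation}\label{eq:fit}
\|\vb_{\Phi^c}\|\le\|\vb-\x_\Omega\|
\le\frac{\delta\|\x_{\Omega^c}\|+\varepsilon}{1-\delta}
\le\min\{E_i,E_{i+1}\}.
\end{equation}
The last step holds because both $\vr^i$ and $\vr^{i+1}$ equal $-\x$ off
$\Omega$. This proves the first claim. For the second,
$\vr^0_{\Phi^c}=\mathbf{0}$ and
$\|\vr^{i+1}_{\Phi^c}\|=\|\x^{i+1}_{\Phi^c}\|\le\|\vb_{\Phi^c}\|\le E_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:miss}
For every $i\ge0$, we have $\|\x_{\Omega^c}\|\le s\|\vr^i\|+3E_i$.
\end{lemma}

\begin{proof}
Let $\vu=\xi\nabla_Sf(\x^i)$. Then $\|\vu-\vr^i\|\le E_i$ by~\eqref{eq:basic},
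and $\|\vu_\Omega\|\ge\|\vu_\Gamma\|\ge c_H\|\vu_\Phi\|$ by~\eqref{eq:head}.
Define $D\y=s\y_\Phi+\y_{\Phi^c}$, a linear map that does not increase norms.
By Pythagoras' theorem,
\[
\|\vu_{\Omega^c}\|^2\le\|\vu\|^2-c_H^2\|\vu_\Phi\|^2=\|D\vu\|^2.
\]
Therefore
\[
\|\x_{\Omega^c}\|=\|\vr^i_{\Omega^c}\|
\le\|D\vu\|+E_i
\le\|D\vr^i\|+2E_i
\le s\|\vr^i\|+\|\vr^i_{\Phi^c}\|+2E_i,
\]
and Lemma~\ref{lem:fit} bounds $\|\vr^i_{\Phi^c}\|$ by $E_i$.
\end{proof}

Part (b) of the next theorem is Theorem 6.3 of~\cite{CZ}.

\begin{theorem}\label{thm:main}
Let $\supp(\x)\in\M(k,g)$, and let $f$ be $(\xi,\delta,\UU)$-WRSC for a covering
family $\UU$. The following hold for every $i\ge0$.
\begin{enumerate}
\item[(a)] $\|\x^{i+1}-\x\|\le\alpha_*\|\x^i-\x\|+\beta_*\|\nabla_If(\x)\|$,
where
\[
\alpha_*=\sqrt{1-c_H^2}+\frac{(4+c_T)\delta}{1-\delta},\qquad
\beta_*=\frac{(4+c_T)\xi}{1-\delta}.
\]
\item[(b)] If $\eta=c_H(1-\delta)-\delta>0$, then
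$\|\x^{i+1}-\x\|\le\alpha\|\x^i-\x\|+\beta\|\nabla_If(\x)\|$, where
\[
\alpha=\frac{1+c_T}{1-\delta}\sqrt{1-\eta^2},\qquad
\beta=\frac{\xi(1+c_T)}{1-\delta}
\left[\frac{1+c_H}{\eta}+\frac{\eta(1+c_H)}{\sqrt{1-\eta^2}}+1\right].
\]
Moreover $\beta_*\le\beta$, and $\alpha_*\le\alpha$ whenever $\alpha\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:tail} and~\eqref{eq:fit},
$\|\x^{i+1}-\vb\|\le c_T\|\vb_{\Phi^c}\|\le c_TE_i$. Hence
\begin{equation}\label{eq:step}
\|\vr^{i+1}\|\le\|\x^{i+1}-\vb\|+\|\vb-\x_\Omega\|+\|\x_{\Omega^c}\|
\le(1+c_T)E_i+\|\x_{\Omega^c}\|.
\end{equation}
Lemma~\ref{lem:miss} now gives $\|\vr^{i+1}\|\le s\|\vr^i\|+(4+c_T)E_i$, which
is (a).

Part (b) is a comparison of constants. Put $\sigma=\sqrt{1-\eta^2}$. From
$0<\eta\le c_H\le1$ we get $s\le\sigma$, and the bracket in $\beta$ is at least
$3$, so $\beta_*\le\beta$. From $\eta\le1-2\delta$ we get
$2\delta\le\sigma^2/(1+\eta)\le\sigma$.

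If $\sigma\le2/3$, then $\eta\ge2/3$, so $5\delta\le\sigma$ and
$(1-\delta)\alpha_*\le s+5c_T\delta\le(1+c_T)\sigma$. Thus
$\alpha_*\le\alpha$, and (a) implies (b).

If $\sigma>2/3$, then $\alpha>1$, and it suffices to use the trivial bound
$\|\x_{\Omega^c}\|\le\|\vr^i\|$ in~\eqref{eq:step}. This gives
$(1-\delta)\|\vr^{i+1}\|\le(1+c_T\delta)\|\vr^i\|+(1+c_T)\varepsilon$, where
$1+c_T\delta\le\frac32\sigma+\frac12c_T\sigma\le(1+c_T)\sigma$.
\end{proof}

The rate $\alpha_*$ is less than $1$ exactly when $\delta<(1-s)/(5+c_T-s)$, and
this threshold is positive for all $c_H$ and $c_T$. For $c_T=\sqrt7$ and
$c_H=\sqrt{1/14}$, every $\delta\le1/200$ gives $\alpha_*<0.998$. For the same
oracles $\alpha>3.5$ however small $\delta$ is, which is why~\cite{CZ} appeals
to boosting.

The accuracy and running time guarantee follows as usual. By the last assertion
of Theorem~\ref{thm:main}, the version below includes the one
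in~\cite[Theorem~6.4]{CZ}, which assumes $\alpha<1$.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, suppose that $\alpha_*<1$. If
$\nabla_If(\x)=\mathbf{0}$, then $\|\x^t-\x\|\le\alpha_*^t\|\x\|$ for all $t$.
Otherwise, for every positive integer
$t\ge\log(\|\x\|/\|\nabla_If(\x)\|)/\log(1/\alpha_*)$,
\[
\|\x^t-\x\|\le\Big(1+\frac{\beta_*}{1-\alpha_*}\Big)\|\nabla_If(\x)\|.
\]
The vector $\x^t$ is supported in a member of $\M(5k,g)$. If
Line~\ref{line:min} takes time $T$ and the oracles take time
$O(|\mathbb{E}|\log^3n)$, it is computed in time
$O(t(T+|\mathbb{E}|\log^3n))$.
\end{theorem}

\begin{proof}
Iterating Theorem~\ref{thm:main}(a) from $\x^0=\mathbf{0}$ gives
$\|\vr^t\|\le\alpha_*^t\|\x\|+\frac{\beta_*}{1-\alpha_*}\|\nabla_If(\x)\|$. For
the stated $t$, the first term is at most $\|\nabla_If(\x)\|$. Each iteration
calls each oracle once and solves one subproblem, in whose cost $T$ we include
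the evaluation of the gradient.
\end{proof}

\begin{remark}[Relation to the original proof]\label{rem:compare}
1) \textbf{Steps removed.} We need neither the two-sided gradient
bounds of~\cite[Lemma~6.1]{CZ} nor the captured-mass
estimate~\cite[Lemma~6.2]{CZ}, whose final calculation is written out
in~\cite[Lemma~5.3]{CZ}. The error bounds above are linear in $\|\vr^i\|$ and
$\varepsilon$ from the start, so nothing has to be linearized or optimized.
2) \textbf{The gap.} The proof of~\cite[Lemma~6.2]{CZ} uses
$\xi\|\nabla_\Phi f(\x^i)-\nabla_\Phi f(\x)\|\ge(1-\delta)\|\vr^i\|$. WRSC gives
such a bound on sets containing both supports, and $\Phi$ need not contain
$\supp(\x^i)$. The issue does not arise in~\cite{HIS,ZCY}, which assume a head
oracle for the larger model of residuals. With only~\eqref{eq:head}, some
information on how $\x^i$ was produced is necessary. Indeed, take two isolated
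nodes, $k=g=1$, $c_H=1$, $\x=\ve_1$ and $f(\y)=\frac12\|\y-\x\|^2$. One step
from $2\ve_2$ leads to $\mathbf{0}$, with error $1$, although
$\nabla f(\x)=\mathbf{0}$ and $\delta$, hence $\alpha$, may be taken arbitrarily
small. The second claim of Lemma~\ref{lem:fit} supplies this information.
\end{remark}

\begin{remark}[Covering cannot be omitted]\label{rem:counter}
If $\UU=\M(8k,g)$ is read literally and is not covering, then
Theorem~\ref{thm:main}(b) can fail. Take the path on nodes $1,\dots,9$, with
$k=g=1$, $\x=\ve_1$, and
\[
f(\y)=\tfrac12\|\y-\ve_1\|^2+L(y_1-1)y_9,\qquad L>1/c_H.
\]
No member of $\M(8,1)$ contains both $1$ and $9$, so $f$ is
$(1,\delta,\M(8,1))$-WRSC for every $\delta\in(0,1)$. Also
$\nabla f(\x)=\mathbf{0}$, so (b) would give $\|\x^1-\x\|\le\alpha$ for all $L$.
But $\nabla f(\mathbf{0})=-\ve_1-L\ve_9$ forces $9\in\Gamma\subseteq\{8,9\}$.
Then $\vb=L\ve_9$, and~\eqref{eq:tail} forces $\x^1=\vb$. Thus $\|\x^1-\x\|>L$.
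\end{remark}

\section{Conclusion and Future Work}

The convergence theorem for \GMP\ follows from one inequality, applied at the
intermediate minimizer and at the current iterate. The proof uses the graph only
through the two oracle guarantees, so it holds for any family of supports that
has such oracles. We have not optimized the constant $4+c_T$, and it would be of
interest to find the largest $\delta$ for which the unboosted algorithm
converges.

\end{document}
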